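\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title{\bf The Inclusion Principle Is Nearly Optimal\\ When the Influence Functions Have Small Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inclusion principle stops sampling as soon as a confidence sequence fits inside an interval of the required width. We study what this costs in observations. Let $\sF$ be a separable class of functions on a standard Borel space, closed under monotone transformations. For i.i.d.\ data we construct one confidence sequence that serves every nonparametric functional whose influence functions, in a smooth or an order-theoretic sense, lie in $\sF$. The functional may be nonlinear, and no remainder bound is assumed. Our benchmark is the least expected sample size $N^*$ that a valid procedure can have at the true distribution. If the level sets of $\sF$ have VC dimension $k$, our expected sample size is $O(kN^*\ln^2(ekN^*))$, uniformly in the functional, the distribution, the margin of error and the error probability $\delta\le 1/4$. As $\delta\to0$, it has the same coefficient of $\ln(1/\delta)$ as $N^*$. For general $\sF$ and fixed $\delta\le1/4$, some confidence sequence is optimal within a polylogarithmic factor for all these functionals if and only if the statistical dimension of $\sF$ on $n$ points is polylogarithmic in $n$.
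\end{abstract}

\section{Introduction}

The number of observations needed to estimate a parameter to a given accuracy depends on the unknown distribution, so it has to be chosen from the data. Chen \cite{Chen12} proposed a general way to do this without relying on asymptotics, called the \emph{inclusion principle}. One maintains a confidence sequence and stops when it is contained in an interval of the required form. Coverage is then automatic. In \cite{Chen12} the same construction is used for absolute and for relative errors, and a joint region for the mean and variance is projected to give an interval for the mean. This suggests keeping a single confidence sequence for the whole distribution and projecting it onto whichever parameter is wanted. The question is whether such a method can compete with procedures designed for one parameter and one margin of error.

We compare it with the strongest possible competitor. Let $N^*(P)$ be the least expected sample size at the distribution $P$ among all procedures with the prescribed coverage. The competitor may be designed for the parameter, for the margin of error and for $P$ itself. We show that the answer is governed by the statistical dimension $D_n$ of a class $\sF$ that contains the influence functions and their monotone transformations. Our confidence sequence depends only on $\sF$ and the confidence level $1-\delta$. For the parameters that we call $\sF$-regular, we prove the following.
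\begin{itemize}
\item If $D_n\le k\ln^a(en)$ with $k,a\ge1$, the inclusion principle needs at most $C_a k\ln^a(ekN^*)$ times $N^*$ observations on average. This holds for every $P$, every margin of error and every $\delta\le1/4$.
\item If $D_n=o(n)$, it attains the optimal coefficient of $\ln(1/\delta)$ as $\delta\to0$.
\item If $D_n$ is not polylogarithmic, no confidence sequence is within a polylogarithmic factor of $N^*$ for all these parameters, or even for the linear ones.
\end{itemize}
The first two statements cover arbitrary functions of finitely many moments under arbitrary constraints on those moments. They also cover solutions of smooth, strictly convex, semialgebraic stochastic programs, ratios of L-moments of a bounded variable, and functionals monotone in the stochastic or convex order.

Earlier optimality results mostly treat one parameter at a time. For the mean of a bounded variable, Dagum, Karp, Luby and Ross \cite{DKLR} attain the optimal expected sample size within a constant factor, which is better than our bound for that problem. Chen \cite{Chen13} studies the inclusion principle for means as the margin of error vanishes. Howard and Ramdas \cite{HR} treat quantiles. Exact constants as $\delta\to0$ are known for identification problems with several correct answers in exponential families \cite{DK}, and for value-at-risk and conditional value-at-risk \cite{AKJ}. For fixed sample sizes, Donoho and Liu \cite{DL} showed that two-point Hellinger bounds give the minimax rate for linear functionals on convex models with a H\"older modulus. Compton and Valiant \cite{CV} showed that such bounds can be nearly attained at every distribution in some location problems, and not in others. To our knowledge, no finite-sample comparison with $N^*(P)$ was available for nonlinear parameters on general sample spaces.

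The main obstacle is that lower bounds involve Hellinger-type distances, in which the empirical distribution does not converge. We show that the distance \emph{to a level set of the parameter} is nevertheless Lipschitz with respect to a much weaker discrepancy. The reason is that its gradient is a monotone function of an influence function. Bounding a distance function through its gradients is a standard device of nonsmooth analysis \cite{CLSW}. The closest statistical antecedents that we know are the use of stochastic dominance to pass to a nearby distribution in auction theory \cite{GHZ,GHTZ}, and the use of VC classes of likelihood ratios in $\rho$-estimation \cite{BBS}. Our confidence set is a relative entropy neighborhood of a weak neighborhood of the data, like the test of Zeitouni and Gutman \cite{ZG}. Its coverage proof combines Csisz\'ar's conditioning argument \cite{Csiszar} with the idea of revealing a few coordinates \cite{Montanari}.

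Section 2 defines the problems and gives examples. Section 3 presents the stopping rule and the main theorems, and Section 4 concludes. All proofs are in the Appendices.

We use the following notation. The observations $X_1,X_2,\dots$ are i.i.d.\ with distribution $P$ on a standard Borel space $\sX$, and $P_n$ is the empirical distribution of the first $n$. We write $Pf=\int f\,dP$ and $L=\ln(1/\delta)$, and $\KL(R\|Q)$ is the relative entropy. For $0<s\le\frac12$, let
\[
H_s(P,Q)=1-\int p^{1-s}q^s ,
\]
where $p,q$ are densities with respect to a common measure. Thus $H_{1/2}$ is the squared Hellinger distance, and $H_s(P,Q)\le s\,\KL(P\|Q)$ because $1-y^s\le-s\ln y$. The letters $C,c$ denote positive absolute constants whose values may change.

\section{Estimation Problems and Their Dimension}

\subsection{Valid Procedures}

A problem consists of a set $\sP$ of distributions on $\sX$, a parameter $\theta:\sP\to\R$, and an increasing bijection $w:\R\to\R$ with $w(t)\ge t$. The task is to report an interval $[t,w(t)]$ containing $\theta(P)$. An absolute error $\vep$ corresponds to $w(t)=t+2\vep$. For a positive parameter, a relative error $\vep$ corresponds to $w(t)=\max\{t,\frac{1+\vep}{1-\vep}t\}$.

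A procedure is a stopping time $\tau\ge1$ together with a number $\hat t$ determined at time $\tau$. Both may be randomized. The procedure is \emph{valid} if
\[
\Pr\nolimits_Q\{\tau<\infty,\ \theta(Q)\notin[\hat t,w(\hat t)]\}\le\delta\qquad\text{for all }Q\in\sP .
\]
For $P\in\sP$, let $N^*(P)$ be the infimum of $\E_P\tau$ over all valid procedures.

\subsection{Regular Parameters}

Fix a nonempty class $\sF$ of Borel functions on $\sX$ such that $G\circ f\in\sF$ whenever $f\in\sF$ and $G:\R\to\R$ is nondecreasing or nonincreasing. We call the parameter \emph{$\sF$-regular} if one of the following two conditions holds.

\medskip\noindent
{\bf Condition A} (order type). For each $Q\in\sP$ and each sign $\pm$, there is a convex cone $\sK\subseteq\sF$ of functions integrable under every member of $\sP$, with the following property. If a distribution $Q'$ integrates these functions and $Q'\varphi\ge Q\varphi$ for all $\varphi\in\sK$, then $Q'\in\sP$ and $\pm\theta(Q')\ge\pm\theta(Q)$.

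\medskip\noindent
{\bf Condition B} (smooth type). There are a convex set $\sP_0$ of distributions, a map $T:\sP_0\to\R^r$ and an open set $O\subseteq\R^r$ such that $\sP=T^{-1}(O)$ and $\theta$ is a continuous function of $T\in O$. Moreover:
\begin{enumerate}
\item[(i)] If $Q\in\sP_0$ and $Q'$ is equivalent to $Q$ with $\ln(dQ'/dQ)$ bounded, then $Q'\in\sP_0$.
\item[(ii)] $T$ is continuous on line segments, and also for the distance $\|\ln(dQ'/dQ)\|_\infty$.
\item[(iii)] Each $Q\in\sP_0$ has a $Q$-integrable influence function $\psi_Q:\sX\to\R^r$, meaning that
\[
\frac{d}{dt}T\big((1+tg)Q\big)\Big|_{t=0}=Q(g\psi_Q)\qquad\text{for all bounded $g$ with $Qg=0$.}
\]
Every linear combination of the components of $\psi_Q$ belongs to $\sF$.
\end{enumerate}

The cones and influence functions may vary with $Q$, and $\sF$ need not be convex. Condition A requires no continuity. Condition B requires no uniform bound on the influence functions or on a remainder term.

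For measurability, we assume throughout that $\sP$ and $\theta$ are Borel and that $\sF$ is separable. By this we mean that $\{f\in\sF:|f|\le1\}$ has a countable subset that is dense in it in $L^1(\mu)$ for every distribution $\mu$. This is routine in the examples below. The sets that we define by projection are then analytic, hence universally measurable.

For a cone $S\subseteq\R^m$ containing $0$, and a standard normal vector $g$, put
\[
W_S(g)=\sup\{\langle g,v\rangle: v\in S,\ |v|\le1\},\qquad d(S)=\E\,W_S(g)^2 .
\]
For closed convex cones, $d(S)$ is the statistical dimension of \cite{ALMT}. Define
\[
D_n=\sup_{m\le n}\ \sup_{x_1,\dots,x_m\in\sX} d\big(\{(f(x_1),\dots,f(x_m)):f\in\sF\}\big).
\]
Then $1\le D_n\le n$. A function on a subset of $\R$ \emph{has $k$ pieces} if its domain splits into at most $k$ intervals on each of which it is monotone.

\begin{theorem}\label{thm:dim}
Let $k\ge1$.
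\begin{enumerate}
\item[(a)] If $\sF$ consists of the monotone transformations of a family of functions $\varphi$ whose sets $\{\varphi>t\}$ form a class of VC dimension at most $k$, then $D_n\le Ck\ln^2(en)$.
\item[(b)] If $\sF$ consists of the monotone transformations of the members of a $k$-dimensional linear space, then $D_n\le Ck\ln(en)$.
\item[(c)] If $\sX\subseteq\R$ and $\sF$ consists of the functions with $k$ pieces, then $D_n\le Ck\ln(en)$.
\end{enumerate}
\end{theorem}

These bounds follow from standard arguments, given in Appendix \ref{app:dim}.

\subsection{Examples}

{\bf Functions of moments.} Let $\sP$ consist of all $Q$ for which $(Q\varphi_1,\dots,Q\varphi_k)$ exists and lies in a given set, and let $\theta$ be any function of this vector. Condition A holds with $\sK$ the span of the $\varphi_i$, and part (b) applies. This includes the mean and variance of a bounded variable, considered in \cite{Chen12}, and the mean under a bound on a higher moment or on the kurtosis. It also includes correlations, least squares coefficients and covariance eigenvalues of bounded random vectors.

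\medskip\noindent
{\bf Stochastic programs.} Let $b(Q)$ minimize $Q\varphi_b$ over a compact convex subset of $\R^d$. Assume that $\varphi_b(x)$ is strictly convex and differentiable in $b$, and bounded together with its gradient. By the first-order optimality condition, the minimizer and the optimal value are unchanged if $Q\varphi_b$ and $Q\nabla\varphi_b$ are preserved at $b=b(Q)$. So every function of the minimizer and the optimal value satisfies Condition A, with $\sK$ spanned by $\varphi_{b(Q)}$ and its partial derivatives. If the loss is semialgebraic in $(b,x)$, the level sets of all these spans form a VC class \cite[Chapter 5]{vdD}, and part (a) applies.

\medskip\noindent
{\bf Monotone functionals.} Let $\sP$ consist of all distributions on an interval. A parameter monotone in the stochastic order satisfies Condition A with cones of bounded monotone functions, so part (c) applies with $k=1$. On a compact interval, a parameter monotone in the convex order, such as the Gini index, satisfies it with cones of continuous convex or concave functions. Then $k=2$.

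\medskip\noindent
{\bf Conditional value-at-risk with heavy tails.} Let $\sP=\{Q:Q|x|^p\le B\}$ with $p>1$, as in \cite{AKJ}, and let $q$ be the relevant quantile of $Q$. Condition A holds with the span of $1_{\{x<q\}}$, $1_{\{x\le q\}}$, $(x-q)_+$ and $|x|^p$. Its members have five pieces.

\medskip\noindent
{\bf L-moments.} On $[0,1]$, let $T_i(Q)=\int_0^1F_Q(x)^i\,dx$ for $i\le k$, where $F_Q$ is the distribution function. A linear combination of their influence functions has the form $y\mapsto\int_y^1\pi(F_Q(x))\,dx$, where $\pi$ is a polynomial of degree less than $k$. It therefore has $k$ pieces. Hence L-skewness and L-kurtosis of nondegenerate distributions satisfy Condition B.

\section{A Universal Stopping Rule}

\subsection{The Confidence Sequence}

Define the discrepancy
\[
\Delta(P,R)=\sup_{f\in\sF\text{ bounded}}\frac{|Pf-Rf|}{\sqrt{Pf^2+Rf^2}},\qquad \frac00=0 .
\]
Let $\sC_n$ be the set of all distributions $Q$ such that, for every $\eta\in\{j/n: j\in\mathbb N,\ 1\le j\le n/2\}$, some distribution $R$ satisfies
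\begin{equation}\label{eq:cs}
n\,\KL(R\|Q)\le(1+4\eta)\ln\frac{n^3}{\delta},\qquad n\,\Delta^2(R,P_n)\le\frac{90D_n}{\eta^2}.
\end{equation}
Here and in Theorems \ref{thm:cover}--\ref{thm:exact}, $D_n$ may be replaced by any upper bound.

\begin{theorem}\label{thm:cover}
For every distribution $P$ on $\sX$ and every $\delta\in(0,1)$, we have $\Pr_P\{P\in\sC_n\text{ for all }n\}\ge1-\delta$.
\end{theorem}

The proof is in Appendix \ref{app:cover}. The inclusion principle now gives the following procedure.

\medskip\noindent
{\bf Stopping Rule.} Stop at the first time $\bn\ge1$ at which $\theta(\sC_{\bn}\cap\sP)$ is contained in an interval $[t,w(t)]$. Report this interval with $t=\inf\theta(\sC_{\bn}\cap\sP)$, or with $t=0$ if the set is empty.

\medskip
By Theorem \ref{thm:cover}, this rule is valid for all problems simultaneously, whether or not they are regular. Regularity is used only to show that it stops early. The next theorem is the key step. It says that the set $\sC_n$, although large in Hellinger distance, gives an interval for a regular parameter no longer than a small ball around $P$ would give.

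\begin{theorem}\label{thm:ball}
Let $\theta$ be $\sF$-regular, $P\in\sP$, $0<s\le\frac12$, and $\eta=j/n$ for an integer $1\le j\le n/2$. Put
\[
r_n=\sqrt{\frac{s(1+4\eta)\ln(n^3/\delta)}{n}}+\frac{57}{\eta}\sqrt{\frac{D_n}{n}}+6\Delta(P_n,P),
\qquad \mathscr B=\{Q'\in\sP:H_s(P,Q')\le r_n^2\}.
\]
Then $\inf_{\mathscr B}\theta\le\theta(Q)\le\sup_{\mathscr B}\theta$ for every $Q\in\sC_n\cap\sP$.
\end{theorem}

The proof is in Appendix \ref{app:ball}. For $s=\frac12$ and $j=\lfloor n/2\rfloor$, Lemma \ref{lem:sample} below gives $r_n^2\le C(D_n+\ln(n/\delta))/n$ with probability at least $1-\delta$. So the interval at time $n$ is controlled by the local Hellinger modulus of $\theta$ at $P$, at this radius.

\subsection{Expected Sample Size}

Let $\Gamma(t)$ be the least integer $m\ge2$ such that $n\ge t(D_n+\ln n)$ for all $n\ge m$, with $\Gamma(t)=\infty$ if there is none.

\begin{theorem}\label{thm:asn}
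For every $\sF$-regular parameter, every $w$, every $P\in\sP$ and every $\delta\le\frac14$,
\[
\E_P\,\bn\le C\,\Gamma\big(CN^*(P)\big).
\]
In particular, if $D_n\le k\ln^a(en)$ for all $n$, with $k,a\ge1$, then
\[
\E_P\,\bn\le C_a\,k\,N^*(P)\,\ln^a\!\big(ekN^*(P)\big),
\]
where $C_a$ depends only on $a$.
\end{theorem}

The proof is in Appendix \ref{app:asn}. At high confidence we can identify the exact constant. Call $Q_1,Q_2\in\sP$ a \emph{conflicting pair} if $\theta(Q_2)>w(\theta(Q_1))$, so that no reported interval is correct for both. Define
\[
h_s(P)=\inf_{\text{conflicting pairs}}\ \max_{i=1,2}H_s(P,Q_i),\qquad I(P)=\sup_{0<s\le1/2}\frac{h_s(P)}{s}.
\]
Since $H_s/s$ increases to the relative entropy as $s\downarrow0$, the number $I(P)$ is a regularized relative entropy from $P$ to the nearest conflicting pair. If there is no conflicting pair, then $I(P)=\infty$ and $\bn=1$.

\begin{theorem}\label{thm:exact}
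Suppose that $D_n=o(n)$. For every $\sF$-regular parameter, every $w$ and every $P\in\sP$,
\[
\lim_{\delta\to0}\frac{\E_P\,\bn}{\ln(1/\delta)}=\lim_{\delta\to0}\frac{N^*(P)}{\ln(1/\delta)}=\frac1{I(P)},
\]
with $1/0=\infty$ and $1/\infty=0$. Hence $\E_P\,\bn/N^*(P)\to1$ whenever $0<I(P)<\infty$.
\end{theorem}

The proof is in Appendix \ref{app:exact}.

\subsection{Necessity of the Dimension}

Now let $\sC_n'$ be any sequence of random sets of distributions, determined by the first $n$ observations, with the coverage property of Theorem \ref{thm:cover}. Let $\bn'$ be the stopping time obtained by using $\sC_n'$ in the Stopping Rule. We assume that the resulting procedures are measurable. A \emph{linear problem} is that of estimating $Qf$, for a bounded $f\in\sF$, to an absolute error $\vep$ over all distributions on $\sX$. Its parameter is $\sF$-regular.

\begin{theorem}\label{thm:converse}
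Let $\delta\le\frac14$, and let $\sC'_n$ be any such confidence sequence.
\begin{enumerate}
\item[(a)] For every $m$ there are a linear problem and a distribution $P$ with
\[
N^*(P)\le CLm^3,\qquad \E_P\,\bn'\ge\frac{c\,D_m}{L\ln^2(em)}\,N^*(P).
\]
\item[(b)] If $\sF$ consists of the functions on $\R$ with $k\ge3$ pieces, then for every sufficiently large integer $b$ there are a linear problem and a distribution $P$ with
\[
N^*(P)\le CLkb,\qquad \E_P\,\bn'\ge\frac{c\,k\ln b}{L}\,N^*(P).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:converse}. For the class in part (b) and fixed $\delta$, the factor $k\ln(ekN^*)$ in Theorem \ref{thm:asn} therefore has the best possible order. Part (a) and Theorem \ref{thm:asn} immediately give the following characterization.

\begin{theorem}
Fix $\delta\le\frac14$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] There are constants $k,a$ with $D_n\le k\ln^a(en)$ for all $n$.
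\item[(ii)] There are a confidence sequence and constants $k',a'$ with $\E_P\,\bn'\le k'N^*(P)\ln^{a'}(eN^*(P))$ for all $\sF$-regular parameters, all $w$ and all $P\in\sP$.
\end{enumerate}
\end{theorem}

\section{Conclusion}

One confidence sequence can serve all $\sF$-regular parameters at a polylogarithmic cost exactly when $\sF$ has polylogarithmic statistical dimension. In that case the cost also vanishes to first order at high confidence, provided that $0<I(P)<\infty$. These results concern the number of observations only. The constants in \eqref{eq:cs} are not tuned for practice, and we give no general algorithm for checking the inclusion. The regularity conditions are designed for nonparametric models, and do not cover the Poisson and geometric families of \cite{Chen12}.

\appendix

\section{Proof of Theorem \ref{thm:dim}}\label{app:dim}

In the appendices we use Gaussian concentration, Sauer's lemma, Dudley's chaining bound, Fano's inequality and the chain rule for relative entropy in their textbook forms; see, for example, \cite{BLM}.

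\begin{lemma}\label{lem:gauss}
For every cone $S$, we have $\E\exp(W_S^2/8)\le2e^{d(S)/4}$. If $S$ is covered by $M$ cones $S_i$ with $d(S_i)\le d$, then $d(S)\le2d+8\ln(2M)$.
\end{lemma}

\begin{proof}
The function $W_S$ is nonnegative and $1$-Lipschitz. So $\xi=(W_S-\E W_S)_+$ satisfies $\Pr\{\xi>t\}\le e^{-t^2/2}$, which gives $\E e^{\xi^2/4}\le2$. The first claim follows from $W_S^2\le2d(S)+2\xi^2$. For the second, Jensen's inequality gives $e^{d(S)/8}\le\sum_i\E\exp(W_{S_i}^2/8)$.
\end{proof}

Fix $x_1,\dots,x_m$ and identify functions with their vectors of values.

For (a), the level sets of members of $\sF$ have at most $2(m+1)^k$ traces on these points. Let $Z$ be the maximum of $|\sum_{i\in A}g_i|/\sqrt{|A|}$ over the nonempty traces $A$. By Lemma \ref{lem:gauss}, $\E Z^2\le Ck\ln(em)$. Let $u\in\sF$ be nonnegative, with ordered values $u_{(1)}\ge\dots\ge u_{(m)}$. Integration over its level sets gives
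\[
|\langle g,u\rangle|\le Z\sum_iu_{(i)}(\sqrt i-\sqrt{i-1})\le Z\,|u|\sqrt{\ln(em)}.
\]
Apply this to the positive and negative parts of $f\in\sF$.

For (b) and (c), we use that the cone of nondecreasing vectors in $\R^m$ has statistical dimension $\sum_{i\le m}1/i\le\ln(em)$, and that statistical dimension is additive over products of convex cones \cite{ALMT}. In case (b), the proper hyperplanes $\{\varphi:\varphi(x_i)=\varphi(x_j)\}$ cut the linear space into at most $m^{2k}$ regions. On the closure of each region, one permutation sorts the values. Hence the trace of $\sF$ is covered by $2m^{2k}$ permuted monotone cones. In case (c), the trace is covered by at most $(2m)^k$ products of at most $k$ monotone cones. Lemma \ref{lem:gauss} finishes both cases. \qed

\section{Proof of Theorem \ref{thm:cover}}\label{app:cover}

We begin with two facts about $\Delta$.

\begin{lemma}\label{lem:delta}
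We have
\begin{equation}\label{eq:var}
\Delta^2(P,R)=\sup_{f\in\sF,\ |f|\le1}\big[2(P-R)f-(P+R)f^2\big].
\end{equation}
In particular, $\Delta^2$ is jointly convex and continuous in total variation. For every distribution $S$,
\[
\Delta^2(P,R)\le9\big[\Delta^2(P,S)+\Delta^2(R,S)\big].
\]
\end{lemma}

\begin{proof}
Maximizing over scalar multiples of $f$ gives \eqref{eq:var} with the supremum over all bounded $f\in\sF$. The concave function $y\mapsto2(p-r)y-(p+r)y^2$ has a maximizer in $[-1,1]$, so truncating $f$ to $[-1,1]$ does not decrease the bracket.

Let $u\in\sF$ take values in $[0,1]$, and put $d=\Delta(P,S)$. Testing \eqref{eq:var} with $-u^2$ and using $u^4\le u^2$ gives $Su^2\le3Pu^2+d^2$. Testing it with $\pm u/4$ then gives
\[
2|(P-S)u|\le4d^2+\tfrac14(P+S)u^2\le Pu^2+\tfrac{17}4d^2 .
\]
The same holds with $R$ in place of $P$. Add these two inequalities for $u=f_+$ and for $u=f_-$.
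\end{proof}

\begin{lemma}\label{lem:sample}
Let $X_1,\dots,X_{2j}$ be exchangeable, and let $P_j,P_j'$ be the empirical distributions of the two halves. Then $\E\Delta^2(P_j,P_j')\le\pi D_j/j$. For i.i.d.\ observations with law $P$,
\begin{equation}\label{eq:tail}
\Pr\{n\Delta^2(P_n,P)\ge y\}\le2\exp\Big(\frac{D_n}4-\frac y{8\pi}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Swap $X_i$ with $X_{j+i}$ according to independent fair signs $\sigma_i$. This does not change the joint law. Let $S,S'$ be the traces of $\sF$ on the two halves before swapping. By the Cauchy--Schwarz inequality, the value of $j\Delta^2$ after swapping is at most $W_S(\sigma)^2+W_{S'}(\sigma)^2$.

Realize $\sigma$ as the signs of a standard normal vector $g$, so that $\E[g\mid\sigma]=\sqrt{2/\pi}\,\sigma$. Since $W_S$ is convex and positively homogeneous, $W_S(\sigma)^2\le\frac\pi2\E[W_S(g)^2\mid\sigma]$. This proves the first claim. Jensen's inequality and Lemma \ref{lem:gauss} also give
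\[
\E\exp\big(j\Delta^2(P_j,P_j')/(8\pi)\big)\le2e^{D_j/4}.
\]
In the i.i.d.\ case, convexity allows us to replace $P_j'$ by its mean $P$. Markov's inequality gives \eqref{eq:tail}.
\end{proof}

To prove the theorem, fix $n$ and $1\le j\le n/2$, and put $\eta=j/n$ and $x=\ln(n^3/\delta)$. Let $A$ be the event that no $R$ satisfies \eqref{eq:cs} with $Q=P$. Suppose that $P^n(A)=e^{-y}>0$, and let $\nu=P^n(\cdot\mid A)$. Since $A$ is symmetric, $\nu$ is exchangeable.

Let $R$ be the conditional law under $\nu$ of $X_{j+1}$ given $X_1,\dots,X_j$. It is also the conditional law of each later coordinate. The chain rule and the superadditivity of relative entropy with respect to a product measure give
\[
y=\KL(\nu\|P^n)\ge(n-j)\,\E_\nu\KL(R\|P).
\]
Next, $R=\E_\nu[P_j'\mid X_1,\dots,X_j]$. So convexity and Lemma \ref{lem:sample} give $\E_\nu\Delta^2(P_j,R)\le\pi D_n/j$. The distribution $P_n$ is a convex combination of $P_j$ and the empirical distributions of the $j$-element subsets of the other $n-j$ observations. Hence also $\E_\nu\Delta^2(P_j,P_n)\le\pi D_n/j$. By Lemma \ref{lem:delta},
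\[
\E_\nu\,n\Delta^2(R,P_n)\le18\pi D_n/\eta\le60D_n/\eta .
\]
Under $\nu$, this $R$ almost surely violates one of the two inequalities in \eqref{eq:cs}. Markov's inequality therefore yields
\[
1\le\frac{y}{(1-\eta)(1+4\eta)x}+\frac{2\eta}3 .
\]
The function $(1-\eta)(1+4\eta)(1-2\eta/3)$ is log-concave on $[0,\frac12]$ and equals $1$ at both ends, so it is at least $1$ there. Thus $y\ge x$, that is, $P^n(A)\le\delta/n^3$. The sum of these bounds over $j\le n/2$ and $n\ge2$ is less than $\delta$. \qed

\section{Proof of Theorem \ref{thm:ball}}\label{app:ball}

Fix $P,Q\in\sP$ and $s\in(0,\frac12]$, and let $\mu=(P+Q)/2$. Let $\sM$ be the set of distributions whose density with respect to $\mu$ is bounded above and bounded away from zero. We define a penalty $\Psi\ge0$ on distributions as follows.
\begin{itemize}
\item Under Condition A, fix a sign and the corresponding cone $\sK$ at $Q$. Put $\Psi(Q')=0$ if $Q'$ has a bounded density with respect to $\mu$ and $Q'\varphi\ge Q\varphi$ for all $\varphi\in\sK$. Put $\Psi(Q')=\infty$ otherwise.
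\item Under Condition B, fix $\lambda>0$. Put $\Psi(Q')=\lambda|T(Q')-T(Q)|^2$ on $\sM\subseteq\sP_0$, and $\Psi=\infty$ elsewhere.
\end{itemize}
For distributions $R\ll\mu$, define the finite number
\[
V(R)=\inf_{Q'}\big[H_s(R,Q')+\Psi(Q')\big].
\]
H\"older's inequality gives $|H_s(R,Q')-H_s(R',Q')|\le\|R-R'\|_1^{1-s}$, and the same bound with exponent $s$ in the second argument. So $V$ is continuous in total variation. Moreover,
\begin{equation}\label{eq:start}
V(R)\le H_s(R,Q).
\end{equation}
Under Condition A this holds because $\Psi(Q)=0$. Under Condition B, take $Q'=(1-t)Q+tP\in\sM$ and let $t\downarrow0$.

The first lemma finds near-minimizers whose likelihood ratios are almost in $\sF$.

\begin{lemma}\label{lem:proj}
For every $R\in\sM$ and $\gamma>0$, there are a distribution $Q'=\ell R$ and a bounded $f\in\sF$ such that
\[
H_s(R,Q')+\Psi(Q')\le V(R)+\gamma,\qquad R(\ell^s-f)^2\le\gamma .
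\]
\end{lemma}

\begin{proof}[Proof under Condition A]
Replace $\sK$ by $\sK+\R$, which is still a convex cone in $\sF$. Call $\ell\ge0$ feasible if $R(\ell\varphi)\ge Q\varphi$ for all $\varphi\in\sK$. This now includes the constraint $R\ell=1$. Let $v$ be the supremum of $R\ell^s$ over feasible $\ell\le M$, with $M$ so large that $1-v\le V(R)+\gamma/2$. Put
\[
\Lambda(\ell,\varphi)=R\ell^s+R(\ell\varphi)-Q\varphi .
\]
The set $\{0\le\ell\le M\}$ is convex and weak$^*$ compact in $L^\infty(R)$. On it, $R(\ell\varphi)$ is weak$^*$ continuous, because $\varphi\in L^1(R)$. The term $R\ell^s$ is concave and $L^1$-continuous, hence weak$^*$ upper semicontinuous. Also, $\Lambda$ is affine in $\varphi$. These are the hypotheses of Fan's minimax theorem \cite{Fan}, which gives
\[
v=\max_{0\le\ell\le M}\inf_{\varphi\in\sK}\Lambda=\inf_{\varphi\in\sK}\max_{0\le\ell\le M}\Lambda .
\]
For $0<\sigma<\gamma/2$, choose a feasible $\ell\le M$ with $R\ell^s\ge v-\sigma$, and choose $\varphi$ with $\max\Lambda(\cdot,\varphi)\le v+\sigma$. Then $\ell$ maximizes $\Lambda(\cdot,\varphi)$ to within $2\sigma$.

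The exact maximizer is $G(\varphi)$, where $G(z)=\arg\max_{0\le y\le M}(y^s+zy)$ is nondecreasing in $z$. The function $y^s$ is strongly concave on $[0,M]$ with modulus $\kappa=s(1-s)M^{s-2}$. Hence $R(\ell-G(\varphi))^2\le4\sigma/\kappa$. For $f=G(\varphi)^s\in\sF$ we obtain $R(\ell^s-f)^2\le(4\sigma/\kappa)^s$, which is at most $\gamma$ for small $\sigma$.
\end{proof}

\begin{proof}[Proof under Condition B]
For $\beta>0$ and $Q'=\ell R\in\sM$, put
\[
B(y)=1-y^s+\beta(y^2+1/y),\qquad J(Q')=R\,B(\ell)+\Psi(Q').
\]
Choose $Q_1\in\sM$ and then $\beta$ so that $J(Q_1)\le V(R)+\gamma$. The space $\sM$ is complete for the metric $\|\ln(dQ''/dQ')\|_\infty$, and $J$ is continuous and nonnegative on it. By Ekeland's principle \cite{Ekeland}, for each $\sigma>0$ there is $Q'=\ell R\in\sM$ with $J(Q')\le J(Q_1)$ and
\[
J(Q'')\ge J(Q')-\sigma\|\ln(dQ''/dQ')\|_\infty\qquad\text{for all }Q''\in\sM .
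\]
The inequality $J(Q')\le V(R)+\gamma$ gives the first assertion of the lemma, and also $R(\ell^2+1/\ell)\le\gamma/\beta$.

Let $\psi=2\lambda\langle T(Q')-T(Q),\psi_{Q'}\rangle\in\sF$. Take $Q''=(1+tg)Q'$, with $g$ bounded and $Q'g=0$, and let $t\to0$ from both sides. This gives
\[
\big|Q'\big[g\,(B'(\ell)+\psi)\big]\big|\le\sigma\|g\|_\infty .
\]
Put $\varphi=Q'[B'(\ell)+\psi]-\psi\in\sF$ and $u=B'(\ell)-\varphi$, so that $Q'u=0$. The choice $g=\operatorname{sgn}u-Q'\operatorname{sgn}u$ yields $Q'|u|\le2\sigma$.

The derivative $B'$ is an increasing bijection from $(0,\infty)$ onto $\R$, and $B''\ge2\beta$. So its inverse $G$ is increasing, and $R[\ell\,|\ell-G(\varphi)|]\le\sigma/\beta$. By the Cauchy--Schwarz inequality and the bound on $R(1/\ell)$,
\[
R\,|\ell-G(\varphi)|^{1/2}\le\sqrt{\sigma\gamma}/\beta .
\]
Thus $\ell-G(\varphi)\to0$ in $R$-probability as $\sigma\to0$. For $M\ge1$, let $f=\min\{G(\varphi),M\}^s\in\sF$. Then
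\[
R(\ell^s-f)^2\le2R\big[\ell^{2s}1_{\{\ell>M\}}\big]+2R\min\{M,|\ell-G(\varphi)|\}^{2s}.
\]
The first term is at most $2\gamma/(\beta M)$. For fixed $M$, the second tends to zero with $\sigma$. Choose $M$ large and then $\sigma$ small.
\end{proof}

The second lemma integrates this information along a segment.

\begin{lemma}\label{lem:lip}
For all distributions $R_0,R_1\ll\mu$, we have $\sqrt{V(R_1)}\le\sqrt{V(R_0)}+2\Delta(R_0,R_1)$.
\end{lemma}

\begin{proof}
Both sides are continuous in total variation, so we may assume that $R_0,R_1\in\sM$. Write $\Delta=\Delta(R_0,R_1)$, $R_t=(1-t)R_0+tR_1$ and $v(t)=V(R_t)$. The functions $u_t=d(R_1-R_0)/dR_t$ are bounded by a constant $K$ independent of $t$. For every distribution $Q'=\ell R_t$,
\begin{equation}\label{eq:taylor}
H_s(R_{t+h},Q')=1-R_t\big[(1+hu_t)^{1-s}\ell^s\big]=H_s(R_t,Q')+h(1-s)R_t\big[u_t(1-\ell^s)\big]+O(h^2).
\end{equation}
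Here we used $R_tu_t=0$. Since $R_t\ell^s\le1$, the coefficient of $h$ and the constant in $O(h^2)$ are bounded uniformly in $t$ and $Q'$. In particular, $v$ is Lipschitz.

For $z\ge0$, the quantity $(z^p-1)/p$ is nondecreasing in $p>0$. Comparing $p=2$ with $p=1/s$ at $z=y^s$ gives $(1-y^s)^2\le2(1-s+sy-y^s)$. Therefore
\[
R_t(1-\ell^s)^2\le2H_s(R_t,Q').
\]
Now fix $t\in(0,1)$, and take $Q'$ and $f$ from Lemma \ref{lem:proj} at $R_t$. We have $1-f\in\sF$ and $R_0+R_1\le R_t/\min\{t,1-t\}$. Hence
\[
R_t[u_t(1-\ell^s)]\le(R_1-R_0)(1-f)+K\sqrt\gamma\le\Delta\,\frac{\sqrt{2(v(t)+\gamma)}+\sqrt\gamma}{\sqrt{\min\{t,1-t\}}}+K\sqrt\gamma .
\]
Insert this in \eqref{eq:taylor} with $h>0$, add $\Psi(Q')$, and let $\gamma\to0$ and then $h\to0$. At almost every $t$ we obtain
\[
v'(t)\le\Delta\sqrt{2v(t)/\min\{t,1-t\}} .
\]
So, for every $\zeta>0$, the derivative of $\sqrt{v+\zeta}$ is at most $\Delta/\sqrt{2\min\{t,1-t\}}$. The integral of this bound over $[0,1]$ is $2\Delta$. Let $\zeta\to0$.
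\end{proof}

We can now prove the theorem. Let $Q\in\sC_n\cap\sP$, and let $R$ satisfy \eqref{eq:cs}. Then $R\ll Q\ll\mu$. By Lemma \ref{lem:lip}, inequality \eqref{eq:start} and Lemma \ref{lem:delta},
\[
\sqrt{V(P)}\le\sqrt{s\,\KL(R\|Q)}+6\Delta(R,P_n)+6\Delta(P_n,P)<r_n ,
\]
because $6\sqrt{90}<57$. So some $Q'$ satisfies $H_s(P,Q')+\Psi(Q')\le r_n^2$.

Under Condition A, this gives $Q'\in\mathscr B$ with $\pm\theta(Q')\ge\pm\theta(Q)$, for whichever sign was chosen. Under Condition B, it gives $|T(Q')-T(Q)|\le r_n/\sqrt\lambda$. As $\lambda\to\infty$, the distribution $Q'$ then eventually belongs to $\mathscr B$, and $\theta(Q')\to\theta(Q)$. \qed

\section{Proof of Theorem \ref{thm:asn}}\label{app:asn}

We may assume that a conflicting pair exists. Write $h_s=h_s(P)$. If $\bn>n$, then $\sC_n\cap\sP$ contains a conflicting pair. By Theorem \ref{thm:ball} and the continuity of $w$, so does $\mathscr B$. Thus, for all admissible $s$ and $\eta$,
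\begin{equation}\label{eq:key}
\bn>n\quad\Longrightarrow\quad h_s\le r_n^2 .
\end{equation}

\begin{lemma}\label{lem:oracle}
If $\delta\le\frac14$ and $s=1/(2L)$, then $N^*(P)\ge1/(1000\,h_s)$.
\end{lemma}

\begin{proof}
Take a valid procedure with $\E_P\tau<\infty$. Let $n=\lfloor4\E_P\tau\rfloor$, so that $\Pr_P\{\tau\le n\}\ge\frac34$. For a conflicting pair $Q_1,Q_2$, the events
\begin{equation}\label{eq:events}
A_i=\{\tau\le n,\ \theta(Q_i)\notin[\hat t,w(\hat t)]\},\qquad i=1,2,
\end{equation}
cover $\{\tau\le n\}$. So for some $i$ we have $p=\Pr_P(A_i)\ge\frac38$ and $q=\Pr_{Q_i}(A_i)\le\delta$. Then $q/p\le8\delta/3\le\delta^{1/4}$.

The divergence $H_s$ is generated by the convex function $\chi(y)=1-s+sy-y^s\ge0$, which decreases on $[0,1]$. By data processing,
\[
nH_s(P,Q_i)\ge H_s(P^n,Q_i^n)\ge p\,\chi(q/p)\ge\frac38\Big(1-e^{-1/8}-\frac{1-e^{-L/4}}{2L}\Big).
\]
The last bracket increases with $L$ and exceeds $0.011$ at $L=\ln4$. Take the infimum over pairs and procedures.
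\end{proof}

Let $s=1/(2L)$. By the lemma we may assume that $h_s>0$. For $n\ge2$, take $\eta=\lfloor n/2\rfloor/n\in[\frac13,\frac12]$. Then \eqref{eq:key} shows that $\bn>n$ implies
\[
nh_s\le C(D_n+\ln n)+72\,n\Delta^2(P_n,P).
\]
By \eqref{eq:tail}, there is an absolute constant $C_1$ such that $\Pr_P\{\bn>n\}\le2e^{-cnh_s}$ whenever $nh_s\ge C_1(D_n+\ln n)$. Summing over $n$ gives
\[
\E_P\,\bn\le\Gamma(C_1/h_s)+C/h_s .
\]
Since $\Gamma$ is nondecreasing and $\Gamma(t)\ge t$, Lemma \ref{lem:oracle} yields the first assertion. If $D_n\le k\ln^a(en)$, then $\Gamma(t)\le C_a\,kt\ln^a(ekt)$ for $t\ge1$, which yields the second. \qed

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

Write $I=I(P)$ and $h_s=h_s(P)$, and assume again that a conflicting pair exists. We have $N^*(P)\le\E_P\,\bn$. If $I=0$, both are infinite by Lemma \ref{lem:oracle}. So suppose that $I>0$.

\medskip\noindent
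{\bf Upper bound.} Fix $s$ with $h_s>0$, and fix $\zeta\in(0,\frac12)$. For $n\ge(1+5\zeta)sL/h_s$, take $\eta=\lfloor\zeta n\rfloor/n$. Since $D_n=o(n)$,
\[
r_n\le\sqrt{\frac{1+4\zeta}{1+5\zeta}\,h_s}+o(1)+6\Delta(P_n,P)
\]
as $\delta\to0$, uniformly over these $n$. By \eqref{eq:key}, for small $\delta$ the event $\bn>n$ forces $\Delta(P_n,P)$ to exceed a positive number that depends on neither $n$ nor $\delta$. By \eqref{eq:tail}, the probabilities of these events have a bounded sum. Hence $\E_P\,\bn\le(1+5\zeta)sL/h_s+O(1)$. Optimizing over $\zeta$ and $s$ gives $\limsup\E_P\,\bn/L\le1/I$. This also settles the case $I=\infty$.

\medskip\noindent
{\bf Lower bound.} Let $I<\infty$. For each $j\ge2$, choose a conflicting pair $Q_{1,j},Q_{2,j}$ with $jH_{1/j}(P,Q_{i,j})\le I+1/j$. Let $Y_{i,j}=(q_{i,j}/p)(X)$ with $X\sim P$. These variables have mean at most $1$. So, along a subsequence, they converge in law to variables $Y_i$ with mean at most $1$.

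The quantity $(1-y^s)/s$ is nonincreasing in $s$. Hence $\E(1-Y_{i,j}^s)/s\le I+1/j$ for $s\ge1/j$. For fixed $s\le\frac12$ the variables $Y_{i,j}^s$ are uniformly integrable, so $\E(1-Y_i^s)/s\le I$. As $s\downarrow0$, the integrand increases to $-\ln Y_i$ and stays above $1-Y_i$. Therefore $\ln Y_i$ is integrable and $\E[-\ln Y_i]\le I$.

Fix $\zeta\in(0,\frac12)$ and let $n=\lfloor(1-2\zeta)L/I\rfloor$. Let $\Pi_{i,j}$ and $\Pi_i$ be products of $n$ independent copies of $Y_{i,j}$ and $Y_i$. For any valid procedure, a change of measure on the events \eqref{eq:events} gives
\[
\Pr\nolimits_P\{\tau\le n\}\le\sum_{i=1,2}\Big(\delta^\zeta+\Pr\{\Pi_{i,j}\le\delta^{1-\zeta}\}\Big).
\]
Let $j\to\infty$ along the subsequence, with $\delta$ fixed. By the portmanteau theorem, the same bound holds with $\Pi_i$ in place of $\Pi_{i,j}$. That bound does not depend on the procedure, and it tends to zero with $\delta$ by the law of large numbers. Hence $\liminf N^*(P)/L\ge(1-2\zeta)/I$. Let $\zeta\to0$. \qed

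\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

We use the following result of \cite{DKLR}. There is a procedure that estimates the mean $\xi>0$ of any $[0,1]$-valued variable to a relative error $\vep\le1$ with probability at least $1-\delta$. If the variance is $\sigma^2$, its expected sample size is at most $C\ln(2/\delta)\max\{\sigma^2,\vep\xi\}/(\vep\xi)^2$.

Let $P_0$ be the empirical distribution of at most $m$ points, and let $\|\cdot\|$ be the norm of $L^2(P_0)$. Put $\mathscr T=\{f\in\sF:P_0f=0,\ \|f\|=1\}$.

\begin{lemma}\label{lem:pack}
Let $0<\rho\le1$ and $M\ge16$. Suppose that $f_1,\dots,f_M\in\mathscr T$ satisfy $\rho\le\|f_i-f_j\|\le4\rho$ for $i\ne j$. Then there are a linear problem and a distribution $P$ with
\[
N^*(P)\le CLm/\rho^4,\qquad \E_P\,\bn'\ge\frac{c\,\rho^2\ln M}{L}\,N^*(P).
\]
\end{lemma}

\begin{proof}
On the support of $P_0$ we have $|f_i|\le\sqrt m$. After truncation, this holds on all of $\sX$. Put
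\[
\alpha=\frac1{2\sqrt m},\qquad \vep=\frac{\alpha\rho^2}5,\qquad Q_i=(1+\alpha f_i)P_0 .
\]
Then $Q_if_i=\alpha$, while $Q_if_j\le\alpha(1-\rho^2/2)<\alpha-2\vep$ for $j\ne i$. The densities $1+\alpha f_i$ lie in $[\frac12,\frac32]$. So the chi-square bound gives $\KL(Q_i\|Q_j)\le32\alpha^2\rho^2$.

Let problem $i$ be the estimation of $Qf_i$ to absolute error $\vep$. It is solved by estimating the mean of $(f_i+3\sqrt m)/(4\sqrt m)\in[\frac12,1]$ to relative error $\vep/(4\sqrt m)$. Since $Q_if_i^2\le\frac32$ and $\vep\le1/\sqrt m$, the result of \cite{DKLR} gives, for problem $i$,
\begin{equation}\label{eq:dklr}
N^*(Q_i)\le CL/\vep^2 .
\end{equation}

Let $\bn_i'$ be the stopping time for problem $i$, and let $n=\lceil4\max_i\E_{Q_i}\bn_i'\rceil$. We may assume that $n$ is finite. Let $E_j$ be the event that $\bn_j'\le n$ and the interval reported for problem $j$ contains $\alpha$. Under $Q_i$, with probability at least $\frac34-\delta\ge\frac12$, we have both $\bn_i'\le n$ and $Q_i\in\sC_t'$ for all $t$. In that case $E_i$ occurs. No other $E_j$ occurs, because an interval of length $2\vep$ containing $Q_if_j$ cannot contain $\alpha$.

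So $n$ observations identify $i$ with probability at least $\frac12$. Fano's inequality gives $\frac12\ln M\le32n\alpha^2\rho^2+\ln2$. Hence $\max_i\E_{Q_i}\bn_i'\ge c\rho^2\ln M/\vep^2$. Together with \eqref{eq:dklr}, this proves the lemma.
\end{proof}

\noindent
{\bf Part (a).} If $D_m/\ln^2(em)$ is below a fixed absolute constant, the assertion holds for $f=0$ once $c$ is small. So assume that this ratio is large. Choose at most $m$ points on which the trace $S$ of $\sF$ has $d(S)\ge D_m/2$. Let $(Z_f)_{f\in\mathscr T}$ be the centered Gaussian process whose covariance is the inner product of $L^2(P_0)$. The variance of $W_S$ is at most $1$, and centering the functions lowers $\E W_S$ by at most $1$. Hence $\E\sup_{\mathscr T}Z_f\ge c\sqrt{D_m}$.

Let $N(\rho)$ be the least number of balls of radius $\rho$ that cover $\mathscr T$. Let $M(\rho)$ be the largest size of a $\rho$-separated subset of $\mathscr T$ of diameter at most $4\rho$. Then $N(2)=1$ and $N(\rho)\le N(2\rho)M(\rho)$, as in \cite{YB}. Let $U$ be the maximum of $\rho^2\ln M(\rho)$ over the powers of two $\rho\in[m^{-1/2},1]$. Iteration gives $\ln N(\rho)\le\frac43U/\rho^2$ for these $\rho$.

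Now apply Dudley's chaining down to the smallest of these scales. The process is defined on a space of dimension at most $m$, so the remainder has expectation at most $2$. We obtain
\[
c\sqrt{D_m}\le\E\sup_{\mathscr T}Z_f\le2+C\sqrt U\,\ln(em).
\]
Thus $U\ge cD_m/\ln^2(em)$, and in particular $M(\rho)\ge16$ at the maximizing $\rho$. Apply Lemma \ref{lem:pack}, noting that $\rho^{-4}\le m^2$.

\medskip\noindent
{\bf Part (b).} Let $r=\lfloor(k-1)/2\rfloor$, and divide $m=rb$ distinct points into $r$ groups of size $b$. A word in $\{1,\dots,b\}^r$ selects one point from each group. The standardized indicator of the selected set has $2r+1\le k$ pieces, so it lies in $\mathscr T$.

At most $2^rb^{r/2}$ words lie at Hamming distance less than $r/2$ from a given word. A greedy choice therefore gives $M\ge(\sqrt b/2)^r$ words at mutual distance at least $r/2$. The corresponding functions have mutual distances in $[1,2]$. For large $b$ we have $M\ge16$ and $\ln M\ge ck\ln b$. Apply Lemma \ref{lem:pack} with $\rho=1$. \qed

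\begin{thebibliography}{99}\small

\bibitem{AKJ} S. Agrawal, W. M. Koolen and S. Juneja, ``Optimal best-arm identification methods for tail-risk measures,'' \emph{NeurIPS}, 2021; arXiv:2008.07606.

\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, ``Living on the edge: phase transitions in convex programs with random data,'' \emph{Information and Inference}, vol.~3, pp.~224--294, 2014.

\bibitem{BBS} Y. Baraud, L. Birg\'e and M. Sart, ``A new method for estimation and model selection: $\rho$-estimation,'' \emph{Invent. Math.}, vol.~207, pp.~425--517, 2017.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{Chen12} X. Chen, ``Sequential estimation methods from inclusion principle,'' arXiv:1208.1056, 2012.

\bibitem{Chen13} X. Chen, ``Asymptotically optimal sequential estimation of the mean based on inclusion principle,'' arXiv:1306.2290, 2013.

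\bibitem{CLSW} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern and P. R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}, Springer, 1998.

\bibitem{CV} S. Compton and G. Valiant, ``Attainability of two-point testing rates for finite-sample location estimation,'' arXiv:2502.05730, 2025.

\bibitem{Csiszar} I. Csisz\'ar, ``Sanov property, generalized $I$-projection and a conditional limit theorem,'' \emph{Ann. Probab.}, vol.~12, pp.~768--793, 1984.

\bibitem{DKLR} P. Dagum, R. Karp, M. Luby and S. Ross, ``An optimal algorithm for Monte Carlo estimation,'' \emph{SIAM J. Comput.}, vol.~29, pp.~1484--1496, 2000.

\bibitem{DK} R. Degenne and W. M. Koolen, ``Pure exploration with multiple correct answers,'' \emph{NeurIPS}, 2019.

\bibitem{DL} D. L. Donoho and R. C. Liu, ``Geometrizing rates of convergence, II,'' \emph{Ann. Statist.}, vol.~19, pp.~633--667, 1991.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

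\bibitem{Ekeland} I. Ekeland, ``On the variational principle,'' \emph{J. Math. Anal. Appl.}, vol.~47, pp.~324--353, 1974.

\bibitem{Fan} K. Fan, ``Minimax theorems,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~39, pp.~42--47, 1953.

\bibitem{GHTZ} C. Guo, Z. Huang, Z. G. Tang and X. Zhang, ``Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem,'' \emph{COLT}, 2021; arXiv:1911.11936.

\bibitem{GHZ} C. Guo, Z. Huang and X. Zhang, ``Settling the sample complexity of single-parameter revenue maximization,'' \emph{STOC}, 2019.

\bibitem{HR} S. R. Howard and A. Ramdas, ``Sequential estimation of quantiles with applications to A/B testing and best-arm identification,'' \emph{Bernoulli}, vol.~28, pp.~1704--1728, 2022.

\bibitem{Montanari} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{European Trans. Telecommun.}, vol.~19, pp.~385--403, 2008.

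\bibitem{YB} Y. Yang and A. Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol.~27, pp.~1564--1599, 1999.

\bibitem{ZG} O. Zeitouni and M. Gutman, ``On universal hypotheses testing via large deviations,'' \emph{IEEE Trans. Inform. Theory}, vol.~37, pp.~285--290, 1991.

\end{thebibliography}

\end{document}
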